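# Phase Transition of Linear Stability for Piecewise Analytic Models and Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In an analytic model, a target function becomes linearly stable for recovery as soon as the number of generic samples reaches its model rank. ReLU networks are not analytic, and for them this statement is false in general. In this work, we extend the phase transition to such models. For every piecewise analytic model, we give a counting condition that is necessary and sufficient for linear stability at almost every dataset; the analytic theorem is the case of one piece. Our main result concerns random ReLU targets of any fixed depth, with proportional widths and centered neurons. With high probability, their model rank equals the number of parameters minus the number of hidden neurons, and exactly this many Gaussian samples make them linearly stable, however wide the fitting network is. No constant or logarithmic factor is lost. Centering cannot be dropped: a He-initialized target with four hidden layers of width $m$ has model rank $O(m^2)$ but needs more than $m^{2.5}$ samples.

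## 1 Introduction

How many samples does a nonlinear model need before its linearization at a target determines that target? Zhang et al. [1] answered this question for analytic models. They attach a model rank to each target and prove a phase transition: the target is not linearly stable when the sample size is below its model rank, and it is linearly stable for almost every dataset from that size on. Their subsequent theory [2] allows differentiable models, but without analyticity it only shows that some dataset of the right size exists. Results on identification from generic samples [3, 4] and on stable sampling of tanh networks [5] also rely on analyticity.

This leaves out ReLU networks, for a real reason. If all inputs fall in one linear region of the network, they impose at most $d+1$ constraints, where $d$ is the input dimension. Such datasets form an open set for every sample size. It is therefore unclear whether the model rank of a ReLU network predicts anything about random data.

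Earlier work covers parts of this question. The model rank of a ReLU parameter point, known as its functional dimension, is at most the number of parameters minus the number of hidden neurons [6]. The bound is attained on open sets of parameters for broad classes of architectures [7, 8], and experiments suggest that it becomes typical with width [7]. Local identifiability from a given sample has been expressed through rank conditions [9, 10] and through the varieties attached to activation patterns [11].

Closest to our main result are studies of the rank of the sampled Jacobian. For one hidden layer, Karhadkar et al. [12] obtain full row rank for most activation patterns with about as many parameters as samples. Montanari and Zhong [13] obtain it for random weights up to logarithmic factors. For deep ReLU networks, the kernel bounds of [14] require a layer at least as wide as the sample size, and the near-optimal bounds of [15] require smooth activations. To our knowledge, the exact transition has not been established for random ReLU networks with two or more hidden layers.

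In Section 2, we fix the definitions. In Section 3, we generalize the phase transition theorem of [1] to piecewise analytic models. In Section 4, we show that centered deep ReLU networks of width $m$ have their transition exactly at the model rank, which is of order $m^2$ or more. We also show that the transition can be polynomially delayed without centering. The proofs are in the Appendix.

## 2 Model rank and linear stability

**Definition 1 (model rank and linear stability [1]).** For a model $f(\mathbf x;\theta)$ with $\mathbf x\in\mathbb R^d$ and $\theta\in\mathbb R^M$, let
$$\mathcal T_\theta=\operatorname{span}\{\partial_{\theta_i}f(\cdot;\theta)\}_{i=1}^M,\qquad \operatorname{rank}(\theta)=\dim\mathcal T_\theta .$$
The model rank of a function $f^*$ is the minimum of $\operatorname{rank}(\theta)$ over all $\theta$ representing $f^*$.

For data $S$ with inputs $X=(\mathbf x_1,\dots,\mathbf x_n)$, let $J_X(\theta)$ have rows $\nabla_\theta f(\mathbf x_t;\theta)$, and let $\operatorname{rank}_S(\theta)$ be its rank. An interpolating point $\theta$ is *linearly stable* if no nonzero element of $\mathcal T_\theta$ vanishes on $X$, that is, if $\operatorname{rank}_S(\theta)=\operatorname{rank}(\theta)$. A function is linearly stable if one of its representations is.

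By [1, Lemma 1], this agrees with the original definition through the linearized fitting problem.

A ReLU network with $L$ hidden layers of widths $m_1,\dots,m_L$ is given by
$$h^{[0]}=\mathbf x,\qquad z^{[l]}=W^{[l]}h^{[l-1]}+b^{[l]},\qquad h^{[l]}=\sigma(z^{[l]}),\qquad f=z^{[L+1]}\in\mathbb R,$$
where $\sigma(z)=\max\{z,0\}$. Put $m_0=d$. Let $N=\sum_{l=1}^Lm_l$ be the number of hidden neurons, and set
$$R=M-N=\sum_{l=1}^Lm_lm_{l-1}+m_L+1 .$$

The *gate* of a hidden neuron $v$ is $s_v=\mathbf 1\{z_v>0\}$. Replacing each $\sigma(z_v)$ by $s_vz_v$, with $\mathbf s\in\{0,1\}^N$ a free variable, gives a polynomial $F(\mathbf x,\mathbf s;\theta)$. We take $\nabla_\theta f$ to be $\nabla_\theta F$ at the actual gates. This is the backpropagation gradient with $\sigma'(0)=0$.

Multiplying the incoming weights and bias of a hidden neuron by $\lambda>0$, and its outgoing weights by $1/\lambda$, does not change $F$. If every hidden neuron has a nonzero incoming weight, the resulting $N$ directions are linearly independent, by induction over the layers. In that case
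$$\dim\operatorname{span}\{\partial_{\theta_i}F(\cdot,\cdot;\theta)\}_i\le R,\qquad\text{and hence}\qquad \operatorname{rank}(\theta)\le R. \tag{1}$$

## 3 Linear stability theory for piecewise analytic models

**Definition 2 (piecewise analytic model).** A model is *piecewise analytic* at $\theta$ if countably many disjoint connected open sets, called *pieces*, cover $\mathbb R^d$ up to a null set, and every element of $\mathcal T_\theta$ is analytic on each piece. For a subspace $W\subseteq\mathcal T_\theta$, let $n_S(W)$ be the number of inputs lying in a piece on which some element of $W$ is not identically zero.

ReLU networks are piecewise analytic at every $\theta$. The pieces are the nonempty interiors of the convex sets on which all gates are constant.

**Theorem 1 (phase transition for piecewise analytic models, see Appendix A for proof).** *Let the model be piecewise analytic at $\theta$, and let the labels be generated by $f(\cdot;\theta)$. For every $n$ and almost every $X$,*
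$$\operatorname{rank}_S(\theta)=\operatorname{rank}(\theta)-\max_{W\subseteq\mathcal T_\theta}\big(\dim W-n_S(W)\big).$$
*In particular, $\theta$ is linearly stable if and only if $n_S(W)\ge\dim W$ for every subspace $W$.*

An analytic model has one piece, so $n_S(W)=n$ for all $W\ne0$. The condition then reads $n\ge\operatorname{rank}(\theta)$, and choosing a representation of minimal rank gives Theorem 1 of [1].

The proof of Theorem 1 is a short application of Rado's theorem on independent transversals [16]. The difficulty lies in checking its condition. For a deep network, the condition ranges over all subspaces of $\mathcal T_\theta$, and at $n=\operatorname{rank}(\theta)$ no sample can be wasted.

## 4 Phase transition for deep ReLU networks

**Assumption 1.** The integers $L\ge1$ and $\Lambda\ge1$ are fixed, $m$ is sufficiently large in terms of them, and
$$m\le m_l\le\Lambda m\quad(1\le l\le L),\qquad m\le d\le m^\Lambda .$$

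### 4.1 Centered networks: the transition matches the model rank

We draw the target with Gaussian weights and with biases that cancel the mean of the preceding layer. This is the scheme of normalization propagation [17], with a small independent perturbation of each bias.

**Definition 3 (centered Gaussian network).** Let $Z\sim\mathcal N(0,1)$ and $\psi=(\sigma-\mathbb E\sigma(Z))/\sqrt{\operatorname{Var}\sigma(Z)}$. Define the features
$$u^{[0]}=(\mathbf x,1)/\sqrt d,\qquad u^{[l]}=(\psi(z^{[l]}),1)/\sqrt{m_l}.$$
Each neuron $v$ in layer $l\le L+1$ has pre-activation $z_v=w_v\cdot u^{[l-1]}$, where the $w_v$ are independent standard Gaussian vectors.

This is an ordinary ReLU network. Its parameter vector $\theta^*$ is an invertible linear image of $(w_v)_v$, so it has a density. We write $f^*=f(\cdot;\theta^*)$.

We call inputs *nearly orthogonal* if $|\mathbf x_t\cdot\mathbf x_{t'}/d-\delta_{tt'}|\le m^{-1/3}$ for all $t,t'$.

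**Theorem 2 (exact phase transition for deep ReLU networks, see Appendix B.4 for proof).** *Under Assumption 1, for almost every nearly orthogonal $X=(\mathbf x_1,\dots,\mathbf x_R)$, the following holds with probability at least $1-\exp(-m^{1/4})$ over the centered Gaussian target.*

*The matrix $J_X(\theta^*)$ has rank $R$. In every ReLU network with $L$ hidden layers, each at least as wide as the corresponding layer of the target, the model rank of $f^*$ equals $R$, and:*

*(i) **Strictly under-determined regime:** no dataset with $n<R$ makes $f^*$ linearly stable.*

*(ii) **Quasi-determined regime:** every dataset whose inputs include $X$ makes $f^*$ linearly stable.*

The threshold $R$ is computed from the target's architecture. The fitting network may have arbitrarily many parameters.

**Corollary 1 (Gaussian inputs, see Appendix B.4 for proof).** *Let $\mathbf x_1,\mathbf x_2,\dots$ be independent standard Gaussian inputs, independent of the target, and let $S_n$ consist of the first $n$ samples. With probability tending to one as $m\to\infty$,*
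$$\operatorname{rank}_{S_n}(\theta^*)=\min\{n,R\}\qquad\text{for all }n,$$
*and $f^*$ is linearly stable exactly when $n\ge R$. For these $n$, the only interpolating parameters near $\theta^*$ in the target's architecture are the rescalings of $\theta^*$.*

In particular, the neural tangent kernel matrix $J_XJ_X^{\mathsf T}$ is invertible exactly up to $n=M-N$.

The proof has three steps.

1. Once the gates are frozen, the Jacobian is polynomial in the weights and inputs. We may therefore test its rank at a block-diagonal network, even though that network does not produce those gates.
2. At this network, the counting condition splits into conditions on simple functions of the gates.
3. We reveal the neurons one at a time and show that very few can spoil the condition. The estimate is strong enough to hold for all subsets of the data at once.

### 4.2 Uncentered networks: the transition can be delayed

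Under He initialization [18], biases are zero and the weights of layer $l$ are independent $\mathcal N(0,2/m_{l-1})$. The features of different inputs then become correlated with depth, and some neurons are rarely active [19]. The correlations follow the arc-cosine recursion [20]
$$\rho_0=0,\qquad \rho_{l+1}=\frac{\sqrt{1-\rho_l^2}+(\pi-\arccos\rho_l)\rho_l}{\pi}.$$

**Theorem 3 (delayed transition, see Appendix B.5 for proof).** *Under Assumption 1 with $L\ge2$, let $f^*$ be He-initialized, and put $\alpha=1/(1-\rho_{L-1})$. Fix $\varepsilon>0$ and draw $n\le m^{\alpha-\varepsilon}$ independent standard Gaussian inputs. With probability tending to one, $f^*$ is not linearly stable in any ReLU network.*

| hidden layers $L$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| exponent $\alpha$ (rounded) | 1.47 | 1.98 | 2.53 | 3.13 | 3.79 |

*Table 1: Exponent of the lower bound in Theorem 3.*

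When $d\le\Lambda m$, the model rank is $O(m^2)$ by (1). From four hidden layers on, the required sample size therefore exceeds the model rank by a power of $m$. This power is unbounded in $L$, because $\rho_l\to1$.

## 5 Conclusions and discussion

In this work, we remove analyticity from the phase transition of linear stability. For piecewise analytic models, the single inequality of [1] is replaced by one inequality for each subspace of tangent functions. For centered deep ReLU networks, all of these inequalities hold at the first sample size at which they could. For uncentered networks, one rarely active neuron can postpone the transition.

Several questions remain. Theorem 2 concerns random targets, and it does not cover growing depth or hidden layers much wider than the input. We do not locate the transition for He initialization with two or three hidden layers. Unlike [13–15], we give no lower bound on the smallest nonzero singular value. Finally, our results concern linear stability itself. They do not prove the hypothesis of [1] that training prefers linearly stable solutions.

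## Appendix A. Details of the linear stability theory

**Lemma 1 (Rado–Perfect [16]).** *Let $\mathcal E_1,\dots,\mathcal E_n$ be nonempty subsets of a finite-dimensional vector space. Then*
$$\max_{e_t\in\mathcal E_t}\dim\operatorname{span}\{e_1,\dots,e_n\}=\min_{A\subseteq[n]}\Big(n-|A|+\dim\operatorname{span}\bigcup_{t\in A}\mathcal E_t\Big).$$

The usual statement is for finite sets. For infinite sets, "$\le$" is immediate, and "$\ge$" follows by passing to finite spanning subsets.

**Proof of Theorem 1.** Almost every $X$ lies in one of the countably many products $C_1\times\dots\times C_n$ of pieces. Fix such a product. It is connected and the minors of $J_X(\theta)$ are analytic on it. Hence the rank takes its maximal value almost everywhere on the product.

Let $\mathcal E_t$ consist of the evaluation functionals on $\mathcal T_\theta$ at points of $C_t$. Let $W_A$ consist of the tangent functions vanishing on $\bigcup_{t\in A}C_t$. The span of $\bigcup_{t\in A}\mathcal E_t$ has dimension $\operatorname{rank}(\theta)-\dim W_A$. By Lemma 1, the maximal rank is
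$$\operatorname{rank}(\theta)-\max_A\big(\dim W_A-(n-|A|)\big).$$
We have $n_S(W_A)\le n-|A|$. Conversely, every $W$ is contained in $W_A$ for $A=\{t:W|_{C_t}=0\}$, and then $n_S(W)=n-|A|$. So the maximum over $A$ equals the maximum over $W$ in the theorem. ∎

## Appendix B. Details for ReLU networks

Throughout, $c$ and $C$ denote positive constants independent of $m$. Under Assumption 1, $dm\le R\le m^{\Lambda+2}$.

### B.1 Theoretical preparation

**Lemma 2 (other representations of the target).** *Let $\Theta$ be a linear subspace of the parameter space of a ReLU network, and let $X$ be a finite set of inputs. For almost every $\theta\in\Theta$, every parameter point $\theta'$ of any ReLU network with the same output function satisfies $J_X(\theta)\Theta\subseteq\operatorname{range}J_X(\theta')$.*

*Proof.* There are countably many choices of the second architecture and of the gates of both networks on $X$. Fix one. With these gates frozen, the outputs on $X$ are polynomial maps $\Phi(\theta)$ and $\Phi'(\theta')$.

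The real algebraic set $\{(\theta,\theta'):\theta\in\Theta,\ \Phi(\theta)=\Phi'(\theta')\}$ is a finite union of smooth manifolds. By Sard's theorem, almost every $\theta$ is a regular value of the projection of each manifold to $\Theta$. At any point $(\theta,\theta')$ above such a $\theta$, every $\dot\theta\in\Theta$ lifts to a tangent vector $(\dot\theta,\dot\theta')$. Differentiating the defining equation gives $D\Phi(\theta)\dot\theta=D\Phi'(\theta')\dot\theta'$. When the frozen gates are the actual ones, these differentials are $J_X(\theta)$ and $J_X(\theta')$. ∎

The next lemma is the standard concentration of the feature kernel; compare [21].

**Lemma 3 (feature overlaps).** *Let $\psi$ be Lipschitz with $\mathbb E\psi(Z)^2=1$. Define features as in Definition 3, with or without the appended coordinate $1$. Put $r_0=0$ and $r_l=\mathbb E\psi(Z)\psi(Z')$, where $Z,Z'$ are standard normal with correlation $r_{l-1}$. Assume $|r_l|<1$ for all $l$.*

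*For polynomially many nearly orthogonal inputs, let $\mathcal O_l$ be the event that*
$$\big|\|u^{[l]}(\mathbf x_t)\|^2-1\big|\le C_lm^{-1/3},\qquad \big|u^{[l]}(\mathbf x_t)\cdot u^{[l]}(\mathbf x_{t'})-r_l\big|\le C_lm^{-1/3}\quad(t\ne t').$$
*For suitable constants $C_l$, the event $\mathcal O=\bigcap_{l<L}\mathcal O_l$ has probability at least $1-\exp(-cm^{1/3})$.*

*Proof.* The event $\mathcal O_0$ holds by assumption. Condition on the layers before $l$, and suppose that $\mathcal O_{l-1}$ holds. Up to an error $1/m_l$, each inner product is an average of $m_l$ independent variables $\psi(z)\psi(z')$ with bounded subexponential norm.

For $t\ne t'$, the covariance of $(z,z')$ is within $O(m^{-1/3})$ of the positive definite matrix with diagonal $1$ and off-diagonal entry $r_{l-1}$. The matrix square root is Lipschitz near that matrix, and $\psi$ is Lipschitz. So the mean is $r_l+O(m^{-1/3})$. For $t=t'$, the same argument in one dimension gives mean $1+O(m^{-1/3})$.

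Bernstein's inequality bounds the probability of a deviation $m^{-1/3}$ by $2\exp(-cm^{1/3})$. A union bound over pairs and layers finishes the proof. ∎

For the centered network, $r_l=0$ for all $l$.

**Lemma 4 (gates of one neuron).** *Let $u_1,\dots,u_k$ be unit vectors with $m\le k\le m^2$ and $|u_t\cdot u_{t'}|\le Cm^{-1/3}$ for $t\ne t'$. Let $w$ be standard Gaussian, and put $y_t=\mathbf 1\{w\cdot u_t>0\}$. Let $E\subseteq\mathbb R^k$ be a fixed subspace with $\dim E\le k/2$. Each of the events*
$$\sum_ty_t<k/3,\qquad \sum_ty_t>2k/3,\qquad y\in E$$
*has probability at most $\exp(-cm^{1/3})$.*

*Proof.* Take one of the events, with probability $p>0$. Talagrand's inequality [22] states that $W_2(\nu,\gamma)^2\le2\,\mathrm{KL}(\nu\|\gamma)$ for the standard Gaussian measure $\gamma$. Apply it to $\gamma$ conditioned on the event. We obtain a coupling $(w,w')$ in which $w'$ lies in the event and $\mathbb E\|w-w'\|^2\le2\log(1/p)$. Let $y'$ be the gate vector of $w'$.

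Fix $\eta>0$. If $y_t\ne y'_t$, then $|w\cdot u_t|\le\eta$ or $|(w-w')\cdot u_t|\ge\eta$. The Gram matrix $G$ of the $u_t$ has norm $O(km^{-1/3})$. Therefore
$$\mathbb E\|y-y'\|^2\le\eta k+C\eta^{-2}km^{-1/3}\log(1/p). \tag{2}$$

We claim that the left side is at least $c_0k$ for a constant $c_0>0$. For the first two events, it is at least $k/6$, because $\mathbb E\sum_ty_t=k/2$.

For the third event, it is at least $\mathbb E\operatorname{dist}(y,E)^2\ge\lambda_{\min}(\operatorname{Cov}y)\,k/2$. The entries of $\operatorname{Cov}y$ are $\arcsin(G_{tt'})/(2\pi)$. The odd Taylor coefficients of $\arcsin$ are positive, the even ones vanish, and entrywise powers of $G$ are positive semidefinite. Hence $\operatorname{Cov}y\succeq c\,G^{\circ7}$. The matrix $G^{\circ7}$ has unit diagonal and absolute off-diagonal row sums $O(km^{-7/3})=o(1)$. This proves the claim.

Taking $\eta=c_0/2$ in (2) gives $\log(1/p)\ge cm^{1/3}$. ∎

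### B.2 Reduction to a block-diagonal network

Divide each hidden layer into $m$ nonempty groups of size at most $\Lambda$. For $i\in[m]$, *block* $i$ consists of the $i$-th group of every hidden layer.

Define $\theta^0$ by giving weight $1$ to the following edges, called *unit edges*:

- the edges from the input coordinate $x_i$ to the first layer of block $i$, for $i\in[m]$;
- the edges between consecutive hidden layers within a block;
- the edges from the last hidden layer to the output.

All other weights and all biases are zero. Let $\mathcal T^0$ be the span of the functions $\partial_{\theta_e}F(\mathbf x,\mathbf s;\theta^0)$ on $\mathbb R^d\times\{0,1\}^N$. Write $x_0=1$.

For $0\le i\le d$ and a neuron $j$ of layer $L$, let $V_{ij}$ be the set of hidden neurons below layer $L$ that belong to the block of $j$ or to block $i$. The second option applies only if $1\le i\le m$. Then $|V_{ij}|\le q:=2\Lambda L$. Let $\mathcal G_{ij}$ be the space of all functions of the gates in $V_{ij}$, and put $D=2^{q+1}\Lambda$.

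**Lemma 5 (tangent space of the block network).** *We have $\dim\mathcal T^0=R$ and $\mathcal T^0=\bigoplus_{i=0}^dx_i\mathcal P_i$, where each $\mathcal P_i$ is a space of functions of $\mathbf s$. Every $\phi\in\mathcal P_i$ has the form*
$$\phi=a+\sum_{j\text{ in layer }L}s_jg_j,\qquad a\in\mathbb R,\quad g_j\in\mathcal G_{ij}. \tag{3}$$
*The tuples $(a,(g_j)_j)$ form a space of dimension at most $Dm$, to which each block contributes at most $D$.*

*Proof.* At $\theta^0$, the output of a hidden neuron $u$ in block $i$ is $x_iP_u(\mathbf s)$. Here $P_u$ sums the products of gates along the unit paths from $x_i$ to $u$. The derivative of $F$ with respect to $z_v$ is $Q_v(\mathbf s)$, the corresponding sum over unit paths from $v$ to the output. For the output neuron, $Q_v=1$.

The partial derivatives of $F$ are therefore:

- $x_iQ_v$ for the weight from input $i$ to $v$;
- $x_iP_uQ_v$ for the weight from a hidden neuron $u$ in block $i$ to $v$;
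- $x_0Q_v$ for the bias of $v$.

This gives the direct sum. Apart from the constant coming from the output bias, every product that occurs contains exactly one gate of layer $L$. This gives (3). The dimension bounds follow from $\dim\mathcal G_{ij}\le2^q$.

It remains to compute $\dim\mathcal T^0$, which we do with the path expansion used in [9, 10]. The function $F$ is a sum over paths from an input or a bias to the output. Each term is the product of the parameters on the path times a monomial in $(\mathbf x,\mathbf s)$. Distinct paths have linearly independent monomials. So if $\dot\theta\cdot\nabla_\theta F=0$ at $\theta^0$, then every path product has zero derivative along $\dot\theta$.

Each zero parameter lies on a path whose other edges are unit edges, so its component of $\dot\theta$ vanishes. Along each unit path from an input to the output, the components of $\dot\theta$ sum to zero. Thus their sum along a unit path from an input to a hidden neuron $v$ depends only on $v$. These $N$ sums determine $\dot\theta$. Hence $\dim\mathcal T^0\ge M-N$, and (1) gives equality. ∎

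Given gate vectors $\mathbf s_1,\dots,\mathbf s_R$ and $A\subseteq[R]$, define
$$\kappa_i(A)=\dim\{\phi\in\mathcal P_i:\phi(\mathbf s_t)=0\text{ for all }t\in A\},\qquad \kappa(A)=\sum_{i=0}^d\kappa_i(A).$$
Enlarging $A$ cannot increase $\kappa(A)$.

**Lemma 6 (sufficient counting condition).** *For almost every $X=(\mathbf x_1,\dots,\mathbf x_R)$ and almost every $\theta$, the following holds. If the gate vectors $\mathbf s_t$ of $\theta$ at $\mathbf x_t$ satisfy*
$$\kappa(A)\le R-|A|\qquad\text{for all }A\subseteq[R], \tag{4}$$
*then $J_X(\theta)$ has rank $R$.*

*Proof.* Fix any gate vectors satisfying (4). Let $\mathcal E_t$ consist of the evaluation functionals on $\mathcal T^0$ at the points $(\mathbf x,\mathbf s_t)$, $\mathbf x\in\mathbb R^d$. The span of $\bigcup_{t\in A}\mathcal E_t$ has dimension $R-\kappa(A)\ge|A|$. By Lemma 1, there are points $\mathbf x'_t$ for which the $R$ vectors $\nabla_\theta F(\mathbf x'_t,\mathbf s_t;\theta^0)$ are independent.

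So some $R\times R$ minor of the matrix with rows $\nabla_\theta F(\mathbf x_t,\mathbf s_t;\theta)$ is a nonzero polynomial in $(X,\theta)$. There are finitely many choices of gate vectors, and we select one such polynomial for each. For almost every $X$ and almost every $\theta$, none of them vanishes. In particular, the one belonging to the actual gates does not vanish. ∎

### B.3 Verification of the counting condition

Fix $R$ nearly orthogonal inputs, and let $\mathbf s_t$ be the gates of the centered Gaussian network at $\mathbf x_t$. Put $K_0=2\cdot3^qD$ and $K=K_0m$.

**Lemma 7 (rank on a fixed subset).** *For each fixed $A\subseteq[R]$ with $K\le|A|\le4K$, there is an integer-valued random variable $\beta(A)\ge0$ such that*
$$\kappa(A)\le3Dd\,\beta(A),\qquad \mathbb P\big(\mathcal O\cap\{\beta(A)\ge b\}\big)\le\exp(-b\,m^{0.3})\quad\text{for all }b>0 .$$

*Proof.* Order the hidden neurons layer by layer. A *test set* for a neuron $v$ is a subset $B\subseteq A$ with $|B|\ge3^{-q}|A|$ that is obtained by prescribing the gates of at most $q$ neurons preceding $v$. There are at most $(2N+1)^q$ test sets, and each has at least $2Dm$ elements.

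Call $v$ *bad* if, for some test set $B$, one of the following holds:

(a) $v$ is active on fewer than $|B|/3$ or more than $2|B|/3$ points of $B$.

(b) $v$ lies in layer $L$ and, for some $0\le i\le d$, the vector $s_v|_B$ belongs to the restriction to $B$ of
$$\mathbb R+\sum_{j\text{ in layer }L,\ j<v}s_j\mathcal G_{ij}.$$

Let $\beta(A)$ be the number of bad neurons.

**Step 1: the tail bound.** Let $v$ lie in layer $l$, and condition on the parameters of all preceding neurons. This fixes the features entering $v$, the event $\mathcal O_{l-1}$, the test sets, and the spaces in (b). These spaces have dimension at most $Dm\le|B|/2$.

On $\mathcal O_{l-1}$, Lemma 4 applies to the normalized features. There are polynomially many tests, so the conditional probability that $v$ is bad is at most $\exp(-m^{0.3})/N$. By successive conditioning, the probability that $\mathcal O$ holds and $k$ specified neurons are all bad is at most the $k$-th power of this number. A union bound with $k=\lceil b\rceil$ gives the tail bound.

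**Step 2: the dimension bound.** Call a block bad if it contains a bad neuron. There are at most $\beta(A)$ bad blocks. If $i$ indexes one of them, we use $\kappa_i(A)\le Dm$.

Take any other $i\in\{0,\dots,d\}$. Suppose that a function of the form (3) vanishes on $A$, and that $g_j=0$ for every $j$ in a bad block. We show that the whole tuple is zero.

If some $g_j$ is nonzero, take the last such $j$. Choose values for the gates in $V_{ij}$ at which $g_j\ne0$, and let $B\subseteq A$ be the set of samples with these values. No neuron of $V_{ij}$ is bad. Imposing the values in order and using the failure of (a) at each step gives $|B|\ge3^{-q}|A|$. Thus $B$ is a test set for $j$.

On $B$, the function $g_j$ is a nonzero constant. The vanishing of (3) then gives (b) for $j$, although $j$ is not in a bad block. This is a contradiction. Hence all $g_j$ vanish, and so does $a$.

A tuple vanishing on $A$ is therefore determined by its components in bad blocks. This gives $\kappa_i(A)\le D\beta(A)$. Summing over $i$,
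$$\kappa(A)\le Dm\,\beta(A)+(d+1)D\,\beta(A)\le3Dd\,\beta(A). \qquad∎$$

**Proposition 1.** *Condition (4) holds with probability at least $1-\exp(-m^{1/4})$.*

*Proof.* Partition $[R]$ in advance into *batches* of sizes between $2K$ and $4K$. There are at least $R/(4K)$ batches. Consider three events.

**(E1)** Every $A$ with $|A|=K$ has $\beta(A)\le m^{0.8}$.

By Lemma 7, the probability that $\mathcal O$ holds and (E1) fails is at most $R^K\exp(-m^{1.1})$.

**(E2)** Every set $A$ obtained by deleting $h\le K$ elements from a batch has $\beta(A)\le hm^{-0.1}$.

For a given $h$, there are at most $R^{h+1}$ such sets. Since $\beta(A)$ is an integer, failure implies $\beta(A)\ge\frac12(1+hm^{-0.1})$. The probability that $\mathcal O$ holds and (E2) fails is thus at most
$$\sum_{h\ge0}R^{h+1}\exp\big(-\tfrac12m^{0.3}-\tfrac12hm^{0.2}\big)\le2R\exp(-\tfrac12m^{0.3}).$$

**(E3)** For every set $A_0$ of at most $K_0$ samples and every $t\in A_0$, some block has all its neurons active at $t$ and inactive on $A_0\setminus\{t\}$.

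Fix $A_0$ and $t$, and reveal the layers in order. On $\mathcal O_{l-1}$, the Gram matrix of the features on $A_0$ is $I+o(1)$. So the neurons of layer $l$ independently have the required pattern, each with probability at least $2^{-K_0-1}$. A block that has matched so far matches in this layer with probability at least $p_0=2^{-(K_0+1)\Lambda}$.

By Chernoff's bound, on $\mathcal O$ at least $(p_0/2)^Lm$ blocks match in all layers, except with probability $Le^{-cm}$. There are only polynomially many pairs $(A_0,t)$.

Together with Lemma 3, these estimates show that (E1)–(E3) all hold with probability at least $1-\exp(-m^{1/4})$. Assume that they do. Let $A\subseteq[R]$ and $k=R-|A|$. We must show $\kappa(A)\le k$.

*Case 1: $k\le R/4$.* Some batch $\Gamma$ has $h:=|\Gamma\setminus A|\le4Kk/R\le K$. By (E2) and $R\ge dm$,
$$\kappa(A)\le\kappa(A\cap\Gamma)\le3Dd\,hm^{-0.1}\le12DK_0m^{-0.1}k\le k .$$

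*Case 2: $k>R/4$ and $|A|\ge K$.* Apply (E1) to a subset of $A$ of size $K$. This gives $\kappa(A)\le3Ddm^{0.8}\le R/4<k$.

*Case 3: $|A|<K$.* Choose $A_0\subseteq A$ of size $\min\{|A|,K_0\}$. By (E3), for each $t\in A_0$ there is a first-layer neuron $v$ such that $Q_v$ is positive at $t$ and zero on the rest of $A_0$. These functions belong to every $\mathcal P_i$ with $1\le i\le d$. Since $K\le K_0d$,
$$R-\kappa(A)=\sum_i\dim(\mathcal P_i|_A)\ge d\min\{|A|,K_0\}\ge|A| . \qquad∎$$

### B.4 Proof of Theorem 2 and Corollary 1

**Proof of Theorem 2.** The target $\theta^*$ has a density. By Lemma 6 and Proposition 1, $J_X(\theta^*)$ has rank $R$ with the stated probability. By (1), $\operatorname{rank}(\theta^*)=R$. Hence $\theta^*$ is linearly stable for every dataset whose inputs include $X$.

In a wider network, give every added neuron zero incoming weights, zero outgoing weights and bias $-1$. Its gate and its output vanish identically. So the derivatives with respect to all added parameters vanish, and the tangent space is unchanged. This proves (ii) and shows that the model rank of $f^*$ is at most $R$.

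Apply Lemma 2 with $\Theta$ the whole parameter space. Almost surely on the event above, every representation $\theta'$ of $f^*$ has $\operatorname{range}J_X(\theta')=\mathbb R^R$. Thus $\operatorname{rank}(\theta')\ge R$, and the model rank of $f^*$ equals $R$. A dataset with $n<R$ has $\operatorname{rank}_S(\theta')\le n<\operatorname{rank}(\theta')$, which proves (i). ∎

**Proof of Corollary 1.** By Bernstein's inequality, the first $R$ inputs are nearly orthogonal with probability tending to one. They also have a density. By Theorem 2, the first $R$ rows of the Jacobian are independent and the transition occurs at $n=R$. Together with (1), this gives the rank formula.

Almost surely, no pre-activation vanishes at these $R$ inputs. The map $\theta\mapsto(f(\mathbf x_t;\theta))_{t\le R}$ is therefore a submersion near $\theta^*$, and its fiber is a manifold of dimension $M-R=N$. The fiber contains the $N$-dimensional manifold of rescalings of $\theta^*$, so the two coincide near $\theta^*$. ∎

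### B.5 Proof of Theorem 3

Put $\rho=\rho_{L-1}\in(0,1)$. Add independent Gaussian inputs until there are $n'=\lceil m^\alpha\rceil$ in total. All statements below hold with probability tending to one.

The $n'$ inputs are nearly orthogonal. By Hoeffding's inequality, applied layer by layer, each input activates at least $m/3$ neurons in every hidden layer. Apply Lemma 3 with $\psi=\sqrt2\,\sigma$ and no appended coordinate. Up to positive scaling this is the He network, and $r_l=\rho_l$. The normalized features $u_t$ entering layer $L$ therefore satisfy
$$u_t\cdot u_{t'}=\rho+O(m^{-1/3})\qquad(t\ne t').$$

Let $\bar u$ be the unit vector along $\sum_tu_t$, and let $u_t^\perp$ be the component of $u_t$ orthogonal to $\bar u$. Uniformly in $t\ne t'$,
$$u_t\cdot\bar u=\sqrt\rho+O(m^{-1/3}),\qquad \|u_t^\perp\|^2=1-\rho+O(m^{-1/3}),\qquad u_t^\perp\cdot u_{t'}^\perp=O(m^{-1/3}).$$

**Step 1: a rarely active neuron.** Scale the weight vectors $w_j$ of layer $L$ to be standard Gaussian. Choose $j$ minimizing $w_j\cdot\bar u$. The minimum is $-(1+o(1))\sqrt{2\log m}$.

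This choice is independent of the components orthogonal to $\bar u$. So, conditionally, the variables $\zeta_t=w_j\cdot u_t^\perp/\|u_t^\perp\|$ are standard normal with correlations at most some $\delta=o(1)$. Since $\rho/(1-\rho)=\alpha-1$, neuron $j$ is active at $\mathbf x_t$ exactly when $\zeta_t$ exceeds a threshold of size
$$(1+o(1))\sqrt{2(\alpha-1)\log m}.$$

The conditional expected number of training inputs that activate $j$ is at most $n\,m^{1-\alpha+o(1)}\le m^{1-\varepsilon+o(1)}$. By Markov's inequality, fewer than $m/3$ of them do.

By Slepian's inequality, $\max_t\zeta_t$ stochastically dominates $\sqrt\delta\,Z_0+\sqrt{1-\delta}\max_{t\le n'}Z_t$ for independent standard normal variables $Z_t$. The latter is $(1+o(1))\sqrt{2\alpha\log m}$. Hence $j$ is active at one of the $n'$ inputs, which we call $\mathbf x_\star$.

**Step 2: an undetected tangent function.** Almost surely, all gates are constant near $\mathbf x_\star$. On this neighborhood,
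$$h^{[L-1]}(\mathbf x)=\Delta_{L-1}W^{[L-1]}\cdots\Delta_1W^{[1]}\mathbf x,$$
where the diagonal gate matrices $\Delta_l$ have rank at least $m/3$. For each fixed choice of such matrices, suitable partial permutation matrices as weights give the product rank at least $m/3$. The same rank bound therefore holds for almost all weights.

The output weight of $j$ is almost surely nonzero. Varying the incoming weights of $j$ thus produces the tangent functions $s_j(\mathbf x)\,\dot w\cdot h^{[L-1]}(\mathbf x)$. Their restrictions to the neighborhood span at least $m/3$ dimensions. Vanishing on the training inputs imposes fewer than $m/3$ linear conditions on them. So one of these functions vanishes on all training inputs and is nonzero at some rational point $\mathbf x'$.

**Step 3: all representations.** Apply Lemma 2, with $\Theta$ the space of bias-free parameters, to the training inputs together with each rational point in turn. Almost surely, every representation of $f^*$ has a tangent function that vanishes on the training inputs and is nonzero at $\mathbf x'$. No representation is linearly stable. ∎
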